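# A direct proof of existence of the Gaussian maximum likelihood estimator under total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slawski and Hein showed that two observations suffice, in any dimension, for the maximum likelihood estimator (MLE) to exist in the Gaussian model that is multivariate totally positive of order two ($\mathrm{MTP}_2$). Lauritzen, Uhler and Zwiernik reproved this using convex duality, single-linkage clustering and the theory of ultrametric matrices. We give a proof that needs none of these tools. Raising all sample correlations to a common value below one yields a one-line bound on the likelihood, and the extreme value theorem then gives existence. We also obtain a closed-form primal and dual feasible point and the exact existence criterion for graphical submodels.

## 1. Introduction

Total positivity is a strong notion of positive dependence, and for Gaussian distributions it amounts to a sign condition. A nonsingular Gaussian distribution with covariance matrix $\Sigma$ is $\mathrm{MTP}_2$ exactly when $K=\Sigma^{-1}$ satisfies $K_{ij}\le 0$ for all $i\ne j$; see Karlin and Rinott [3]. We write $\overline{\mathcal M}$ for the closed convex cone of symmetric positive semidefinite $p\times p$ matrices with nonpositive off-diagonal entries. Its nonsingular elements are the symmetric *M-matrices*, and they form the convex set $\mathcal M$.

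Let $x^{(1)},\dots,x^{(n)}$ be independent observations from $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. As in [4, 7], the mean is known, and the sample covariance matrix is $S=\frac1n\sum_k x^{(k)}(x^{(k)})^T$. The likelihood is a constant multiple of $L(K)^{n/2}$, where

$$
L(K)=\det(K)\,e^{-\operatorname{tr}(SK)} .
$$

An MLE under $\mathrm{MTP}_2$ is thus a maximizer $\hat K$ of $L$ over $\mathcal M$, and we put $\hat\Sigma=\hat K^{-1}$.

Slawski and Hein [7, Theorem 1] proved that the MLE exists and is unique when the sample variances are positive and all sample correlations between distinct variables are below one. Lauritzen, Uhler and Zwiernik [4, Theorem 3.5] gave a second proof, in three steps. Strong duality reduces the problem to finding a positive definite matrix that dominates $S$ entrywise and has the same diagonal. A candidate, the single-linkage matrix, is built by optimizing over paths in the graph of positive correlations and is shown to be ultrametric. Finally, a theorem on inverses of ultrametric matrices [2, Theorem 3.5] shows that the candidate is feasible. Lauritzen and Zwiernik [5, Appendix B] later used the same construction for the positive graphical lasso.

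In this note we bound $L$ directly. The idea is already visible for three variables.

**Example 1.1.** The two observations $\sqrt2\,(1,\,0.8,\,0)^T$ and $\sqrt2\,(0,\,0.6,\,1)^T$ give the singular matrix

$$
S=\begin{pmatrix}1&0.8&0\\0.8&1&0.6\\0&0.6&1\end{pmatrix}.
$$

For $K\in\overline{\mathcal M}$, raising every off-diagonal entry of $S$ to $0.8$ cannot increase $\operatorname{tr}(SK)$. Hence, with $\mathbf 1$ the vector of ones,

$$
\operatorname{tr}(SK)\;\ge\;0.2\operatorname{tr}K+0.8\,\mathbf 1^TK\mathbf 1\;\ge\;0.2\operatorname{tr}K .
$$

The second factor of $L(K)$ therefore decays exponentially in the size of $K$, while the first grows at most polynomially.

Both ingredients of this argument have precedents. The closest is in Soloff, Guntuboyina and Jordan [8, Lemma 9 and proof of Theorem 1], who derive the same trace inequality for the *population* correlation matrix in the course of bounding the estimation error. For existence of the estimator they cite [7]. Proving existence by compactness is also standard. Cai, Cardoso, Palomar and Ying [1, proof of Theorem 4.1] use compact level sets for a penalized version of the present problem, and Pavez [6, Section 4] weighs a determinant against a linear term in the Laplacian-constrained problem. Our contribution is the observation that the inequality of [8], applied to $S$ itself, is all that the existence theorem needs.

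Section 2 contains the complete proof. Section 3, which is not needed for it, recovers the feasibility statement of [4] and treats graphical submodels. Section 4 compares the two approaches.

## 2. A trace inequality and existence of the MLE

In this section $S$ may be any symmetric $p\times p$ matrix such that

$$
S_{ii}>0\ \text{ for all } i,\qquad S_{ij}<\sqrt{S_{ii}S_{jj}}\ \text{ for all } i\neq j. \tag{1}
$$

Let $s$ be the vector with entries $s_i=\sqrt{S_{ii}}$. Since (1) consists of finitely many strict inequalities, we can fix $\rho\in[0,1)$ with $S_{ij}\le\rho\, s_is_j$ for all $i\neq j$. Put $c=(1-\rho)\min_i S_{ii}>0$.

**Lemma 2.1** (cf. [8]). *Every $K\in\overline{\mathcal M}$ satisfies $\operatorname{tr}(SK)\ge c\operatorname{tr}K$.*

*Proof.* We have

$$
\operatorname{tr}(SK)\;\ge\;\sum_i s_i^2K_{ii}+\rho\sum_{i\ne j}s_is_jK_{ij}\;=\;(1-\rho)\sum_i s_i^2K_{ii}+\rho\,s^TKs\;\ge\;c\operatorname{tr}K .
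$$

The first inequality holds because $K_{ij}\le0$ for $i\ne j$, and the second because $K$ is positive semidefinite. $\square$

**Theorem 2.2** (Slawski and Hein [7]). *If $S$ satisfies (1), then the MLE $\hat K$ under $\mathrm{MTP}_2$, and hence $\hat\Sigma$, exists and is unique. For the sample covariance matrix of $n\ge2$ observations, (1) holds with probability one.*

*Proof. Existence.* The function $L$ is continuous on $\overline{\mathcal M}$. If $K\in\overline{\mathcal M}$ has trace $t$, then its eigenvalues lie in $[0,t]$, so Lemma 2.1 gives

$$
L(K)\le t^pe^{-ct}.
$$

Choose $T\ge p$ such that $t^pe^{-ct}<L(I)$ for all $t>T$. The set $\{K\in\overline{\mathcal M}:\operatorname{tr}K\le T\}$ is closed, bounded and contains $I$. Hence $L$ has a maximizer $\hat K$ on this set, and by the choice of $T$ it maximizes $L$ on all of $\overline{\mathcal M}$. Since $L(\hat K)\ge L(I)>0$, we have $\det\hat K>0$, so $\hat K\in\mathcal M$.

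*Uniqueness.* This is the usual strict concavity of $\log\det$. Explicitly, let $A,B\in\mathcal M$ be maximizers and let $\mu_1,\dots,\mu_p>0$ be the eigenvalues of $A^{-1/2}BA^{-1/2}$. As $(A+B)/2\in\mathcal M$,

$$
1\;\ge\;\frac{L\big((A+B)/2\big)}{\sqrt{L(A)L(B)}}\;=\;\prod_{i=1}^p\frac{1+\mu_i}{2\sqrt{\mu_i}} .
$$

Each factor is at least one, with equality only for $\mu_i=1$. Thus all $\mu_i$ equal one and $A=B$.

*Two observations.* Let $y_i\in\mathbb R^n$ list the observed values of the $i$th variable, so that $S_{ij}=y_i^Ty_j/n$. The vectors $y_1,\dots,y_p$ have a joint Lebesgue density. For $n\ge2$ they are therefore nonzero and pairwise linearly independent with probability one. The strict Cauchy–Schwarz inequality then gives (1). $\square$

**Remark 2.3.** The statement in [4] lists only the second half of (1). For a sample covariance matrix with $p\ge2$ this implies the first half, because $S_{ii}=0$ would force $S_{ij}=0=\sqrt{S_{ii}S_{jj}}$. For $p=1$ the condition $S_{11}>0$ is necessary. So Theorem 2.2 imposes no additional restriction.

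## 3. Feasible points and graphical submodels

The proof in [4] has a useful by-product, namely a matrix that is both primal and dual feasible [4, Proposition 3.4]. It can be used to start coordinate descent when $S$ is singular. The constant-correlation matrix implicit in Lemma 2.1 has the same properties.

**Proposition 3.1.** *Suppose $S$ satisfies (1). Let $D=\operatorname{diag}(s_1,\dots,s_p)$ and $C=(1-\rho)D^2+\rho\,ss^T$. Then $C_{ii}=S_{ii}$ and $C_{ij}\ge S_{ij}$ for all $i,j$. Moreover, $C$ is positive definite and $C^{-1}\in\mathcal M$.*

*Proof.* The claims about the entries follow from the choice of $\rho$. The matrix $C$ is the sum of a positive definite and a positive semidefinite matrix. Multiplying out confirms that

$$
C^{-1}=\frac1{1-\rho}\,D^{-1}\Big(I-\frac{\rho}{1+(p-1)\rho}\,\mathbf 1\mathbf 1^T\Big)D^{-1},
$$

whose off-diagonal entries are nonpositive. $\square$

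We next impose conditional independence constraints. For an undirected graph $G$ on $\{1,\dots,p\}$ with edge set $E$, let $\mathcal M(G)$ and $\overline{\mathcal M}(G)$ be the subsets of $\mathcal M$ and $\overline{\mathcal M}$ on which $K_{ij}=0$ whenever $i\ne j$ and $ij\notin E$. For the complete graph, the following result includes the necessity of the correlation condition, which Slawski and Hein [7, Section 2.2] deduce from duality.

**Proposition 3.2.** *Let $S$ be symmetric. Then $L$ has a maximizer on $\mathcal M(G)$ if and only if $S_{ii}>0$ for all $i$ and $S_{ij}<\sqrt{S_{ii}S_{jj}}$ for all $ij\in E$. In that case the maximizer is unique.*

*Proof.* Suppose the conditions hold. Setting $S_{ij}=0$ for all nonadjacent $i\ne j$ does not change $L$ on $\overline{\mathcal M}(G)$, so we may assume (1). Since $\overline{\mathcal M}(G)$ is a closed convex subset of $\overline{\mathcal M}$ containing $I$, the existence and uniqueness arguments of Theorem 2.2 apply to it unchanged.

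Suppose the conditions fail. If some $S_{ii}\le0$, let $v$ be the coordinate vector $e_i$. Otherwise some edge $ij$ has $S_{ij}\ge\sqrt{S_{ii}S_{jj}}$, and we let $v=e_i/\sqrt{S_{ii}}-e_j/\sqrt{S_{jj}}$. In both cases $v^TSv\le0$, and $I+t\,vv^T\in\mathcal M(G)$ for all $t\ge0$. Then

$$
L(I+t\,vv^T)\;\ge\;(1+t\,v^Tv)\,e^{-\operatorname{tr}S},
$$

which is unbounded as $t\to\infty$. $\square$

## 4. Discussion

The sign constraints enter the estimate for $L$ at a single point, the first inequality in the proof of Lemma 2.1. The rest of the existence proof uses only the spectral theorem and the extreme value theorem. Because we bound the likelihood itself, no dual problem or constraint qualification appears. Because we compare $S$ with a matrix of constant correlation, positive definiteness is evident, and no paths or ultrametric theory are required.

The single-linkage matrix retains more information about the data than $C$ does. It agrees with $S$ along the maximum weight spanning forest of the correlation matrix, and that forest plays a central role in the analysis of the sparsity of $\hat K$ in [4]. Our argument says nothing about sparsity. It shows that, for existence, all one needs to know about the sample correlations is a common upper bound below one.

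## References

[1] Cai, J.-F., Cardoso, J. V. de M., Palomar, D. P. and Ying, J. (2023). Fast projected Newton-like method for precision matrix estimation under total positivity. *Advances in Neural Information Processing Systems* **36**. arXiv:2112.01939.

[2] Dellacherie, C., Martínez, S. and San Martín, J. (2014). *Inverse M-Matrices and Ultrametric Matrices.* Lecture Notes in Mathematics **2118**. Springer.

[3] Karlin, S. and Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications* **52** 419–438.

[4] Lauritzen, S., Uhler, C. and Zwiernik, P. (2019). Maximum likelihood estimation in Gaussian models under total positivity. *Annals of Statistics* **47** 1835–1863. arXiv:1702.04031.

[5] Lauritzen, S. and Zwiernik, P. (2022). Locally associated graphical models and mixed convex exponential families. *Annals of Statistics* **50**. arXiv:2008.04688.

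[6] Pavez, E. (2022). Laplacian constrained precision matrix estimation: existence and high dimensional consistency. *Proceedings of AISTATS 2022*. arXiv:2111.00590.

[7] Slawski, M. and Hein, M. (2015). Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications* **473** 145–179. arXiv:1404.6640.

[8] Soloff, J. A., Guntuboyina, A. and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.
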